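\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\def\dh{\hat{d}}
\def\cF{{\cal F}}
\def\cL{{\cal L}}
\def\cN{{\cal N}}

\begin{document}

\title{A Speed Limit for Monotonic Filtering\\ in Distributed Collection}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Monotonic filtering is known to hold the count of an $N$ device network to $2N$ while distributed collection recovers from one switch of sources. This paper asks how fast the source may move if it never stops. We consider synchronous collection on a fixed graph, started from steady state, with a source that walks along edges and makes at most $\lceil vn\rceil$ hops in any $n$ rounds. The largest count, over all graphs and all ways of breaking ties, has a phase transition at $v=1/2$. For fixed $0<v<1/2$ it is $\lceil\frac{1-v}{1-2v}\rceil N-O(1)$, at $v=1/2$ it is $\Theta(N^{3/2})$, and for fixed $v>1/2$ it is $\Theta(N^2)$. We find its order uniformly in $v$ and $N$. We also show that one extra comparison in the filter removes all overestimates for $v\le 1/2$. For $v>1/2$, quadratic overestimates occur under every filter that lets data through once nearby distance estimates have been constant for a bounded time.
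\end{abstract}

\section{Introduction}

This paper determines how the speed of a moving source governs the overestimates of distributed data collection. In collection, the ``C'' block of aggregate computing \cite{viroli}, devices estimate their distance from a source and pass partial sums down these estimates. Once the source stands still, its sum converges to the correct total. Until then, the value of one device may reach it several times over.

Zainab, Audrito, Dasgupta and Beal \cite{line} found that one switch of sources can inflate the count of an $N$ device line graph to order $N^2$, and introduced \emph{monotonic filtering} to prevent this. In \cite{general}, the work closest to ours, they proved that on a general graph the filtered count after such a switch is at most $2N$. They examined persistent change by simulation only, and saw no overestimates. Other work on persistent change bounds the errors of the distance estimates \cite{abf,spreading}, designs collection algorithms for mobile devices \cite{aamas,speed}, or models the mean accuracy of tree based counting under churn with a fixed root \cite{churn}. We know of no worst case analysis of the filter in terms of speed.

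We ask: \emph{how fast can the source be handed from neighbor to neighbor before the filter fails?} This is the situation of a user who travels through a fixed network and queries it through a nearby device. We work with synchronous rounds, hop distances and an initial steady state, and let the source move forever at up to $v$ hops per round. The worst case count, over all graphs and all ways of breaking ties, is as follows for fixed $v$.
\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{c|c}
Speed & Largest count\\ \hline
$0<v<1/2$ & $\lceil\frac{1-v}{1-2v}\rceil N-O(1)$\\
$v=1/2$ & $\Theta(N^{3/2})$\\
$1/2<v\le1$ & $\Theta(N^2)$
\end{tabular}
\end{center}
In particular, the bound $2N$ survives perpetual motion exactly when $v\le1/3$. Our bounds are uniform in $v$, and show that the transition occupies a window of width $\Theta(N^{-1/2})$ around $1/2$.

The intuition for the critical speed is a Doppler effect. A source approaching at speed $v$ makes a distance estimate fall at rate $v/(1-v)$. At $v=1/2$ this rate is one, and values sent in successive rounds are all due at the source at the same instant. The difficulty lies in deciding how many of them can pass the filter on the way.

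The critical speed is not peculiar to one filter. A small strengthening of monotonic filtering never overestimates when $v\le1/2$. When $v>1/2$, quadratic overestimates defeat every filter that accepts data after a bounded period of local calm.

Section \ref{sprel} sets up the model and Section \ref{sdist} describes the distance estimates. Section \ref{supper} bounds the accumulates, and Section \ref{slower} builds matching examples and proves the main result. Section \ref{sother} treats other filters, and Section \ref{sconc} discusses what remains open.

\section{Preliminaries}\label{sprel}

Let $G=(V,E)$ be a fixed, connected, undirected graph with $N\ge2$ nodes. Write $\cN(i)$ for the neighbors of $i$, $d(i,j)$ for hop distance, and $\cF_j(\rho)=\{i\mid d(i,j)=\rho\}$. At each integer time $t$ there is one source $s(t)$. Every node has value $1$, so the correct total is $N$.

\subsection{The Basic Approach}
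Distances are estimated by the Adaptive Bellman-Ford algorithm \cite{abf}:
\begin{equation}\label{abf}
\dh_i(t)=\begin{cases}0& i=s(t),\\ 1+\min_{j\in\cN(i)}\dh_j(t-1)&\text{otherwise.}\end{cases}
\end{equation}
The \emph{constraining node} $c_i(t)$ is a minimizing neighbor in (\ref{abf}), or $i$ itself if $i=s(t)$. Given a set of \emph{children}
\begin{equation}\label{cand}
C_i(t)\subseteq\{j\ne i\mid c_j(t-1)=i\},
\end{equation}
the \emph{accumulate} at $i$ is
\begin{equation}\label{acc}
a_i(t)=1+\sum_{j\in C_i(t)}a_j(t-1).
\end{equation}
The unfiltered algorithm has equality in (\ref{cand}).

\subsection{Monotonic Filtering}
The filter of \cite{line,general} takes
\begin{equation}\label{mono}
C_i(t)=\{j\mid c_j(t-1)=i,\ \dh_j(t-1)=\dh_i(t)+1\}.
\end{equation}
The main theorem of \cite{general} gives $a_i(t)\le2N$ after one switch from steady state, the old source being a node farthest from the new one. That switch is a single long jump, whereas we consider arbitrarily many short ones. Our proofs do not use that theorem.

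\subsection{Definitions and Assumptions}
\begin{definition}[Speed]
Let $0<v\le1$. The source has \emph{speed at most $v$} if $s(t)$ always equals or neighbors $s(t-1)$, and $s(t)\ne s(t-1)$ for at most $\lceil vn\rceil$ of any $n$ consecutive values of $t$.
\end{definition}

The following is in force throughout.

\begin{assumption}\label{ass}
The source has speed at most $v$. For $t\le0$ it rests at $s(0)$ and the algorithm is in steady state. In particular $\dh_i(t)=d(s(0),i)$ and $a_{s(0)}(t)=N$ for $t\le 0$.
\end{assumption}

\begin{definition}[Worst case count]
$W(N,v)$ is the supremum of $a_i(t)$ under (\ref{mono}), over all $N$ node graphs, source motions obeying Assumption \ref{ass}, choices among tied constraining nodes, nodes $i$ and times $t$.
\end{definition}

Clearly $W(N,v)\ge N$. We put
\[
\kappa=\left\lceil\frac{1-v}{1-2v}\right\rceil\quad\text{for }v<\tfrac12,
\]
so that $\kappa\ge2$, and $\kappa=\infty$ for $v\ge1/2$. For an integer $L\ge1$,
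\begin{equation}\label{kappa}
L\le\lceil v(2L-1)\rceil\iff L\le\kappa-1,
\end{equation}
since both sides are equivalent to $L(1-2v)<1-v$.

\section{Distance Estimates Under a Moving Source}\label{sdist}

We begin with the standard unrolling of a Bellman-Ford recursion. Walks may repeat nodes and edges. In particular any walk can be \emph{padded}, that is, lengthened by two without changing its ends.

\begin{lemma}\label{lwalk}
The estimate $\dh_y(t)$ is the least $\ell\ge0$ for which there is a walk of length exactly $\ell$ from $s(t-\ell)$ to $y$. In particular, $\dh_y(t)=\ell$ whenever
\begin{equation}\label{twice}
d(s(t-\ell),y)=d(s(t-\ell+1),y)=\ell.
\end{equation}
\end{lemma}
\begin{proof}
The first claim is clear if $t\le0$ or $y=s(t)$. Otherwise $\ell=0$ is not admissible, and a walk of length $\ell\ge1$ to $y$ is a walk of length $\ell-1$ from $s((t-1)-(\ell-1))$ to a neighbor of $y$, followed by an edge. The claim follows from (\ref{abf}) by induction on $t$.

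Under (\ref{twice}), $\ell$ is admissible. No $\ell'<\ell$ is admissible, because $d(s(t-\ell'),y)\ge\ell-(\ell-1-\ell')>\ell'$.
\end{proof}

It is convenient to run time backwards from a reference time $T$. Put $x_u=s(T-u)$. \emph{Step $u$} goes from $x_{u-1}$ to $x_u$. It is a \emph{rest} if these nodes coincide and a \emph{move} otherwise. For $u\le u'$, let $\Lambda(u,u')$ count the moves among steps $u+1,\dots,u'$. The trail of the source is a walk of this length between $x_u$ and $x_{u'}$, and
\[
\Lambda(u,u')\le\lceil v(u'-u)\rceil .
\]

\begin{definition}[Timely node]
A node $y$ is \emph{timely at $m$} if $\dh_y(T-m)=m$.
\end{definition}

By Lemma \ref{lwalk}, such a node has two properties.
\begin{itemize}
\item[(T1)] There is a walk of length $m$ from $x_{2m}$ to $y$.
\item[(T2)] For $u<2m$, there is no walk of length $u-m$ from $x_u$ to $y$.
\end{itemize}
Property (T2) concerns exact lengths, and so is sensitive to parity. The next lemma converts it into bounds on distances.

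\begin{lemma}\label{ldist}
Suppose $y$ is timely at $m$.

(i) If $v\le1/2$, then for all $u\le2m-2$,
\[
d(x_u,y)+\Lambda(u,2m-1)\ge m.
\]

(ii) If $v\le2/3$, then $d(x_{2m},y)\ge m-5$.
\end{lemma}
\begin{proof}
If a step $u\le2m-1$ is a rest, then
\begin{equation}\label{rest}
d(x_u,y)\ge u-m+1.
\end{equation}
Otherwise padding gives a walk from $x_{u-1}=x_u$ to $y$ of length $u-1-m$ or $u-m$, and either violates (T2).

(i) If step $2m-1$ is a rest, (\ref{rest}) gives $d(x_{2m-2},y)\ge m$. If it is a move, then step $2m-2$ is a rest, and (\ref{rest}) gives $d(x_{2m-2},y)\ge m-1$. This proves (i) for $u=2m-2$. The triangle inequality extends it to smaller $u$.

(ii) Some step $u\in\{2m-3,2m-2,2m-1\}$ is a rest. Then $d(x_u,y)\ge m-2$ and $d(x_u,x_{2m})\le3$.
\end{proof}

\section{Accumulates Under a Moving Source}\label{supper}

As in \cite{general}, we sum accumulates over nodes with a common distance estimate. Fix a node $i$ and a time $t$, and put $m_0=\dh_i(t)$ and $T=t+m_0$. Define
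\[
\cL_{m_0}=\{i\},\qquad \cL_{m+1}=\bigcup_{p\in\cL_m}C_p(T-m).
\]
Call $m$ a \emph{level of $j$} if $j\in\cL_m$. Such a $j$ has an ancestor in each $\cL_k$ with $m_0\le k<m$, at most $m-k$ hops away.

\begin{lemma}\label{llevel}
Suppose every set of children is contained in the set (\ref{mono}).

(i) Every $p\in\cL_k$ is timely at $k$. If $C_p(T-k)$ is nonempty, there is also a walk of length $k$ from $x_{2k+2}$ to $p$.

(ii) If $m>m_0$ and $\cL_m$ is nonempty, then $m<2N$.

(iii) $a_i(t)=\sum_{m\ge m_0}|\cL_m|$.
\end{lemma}
\begin{proof}
(i) Timeliness follows from (\ref{mono}) by induction. A child of $p$ has estimate $k+1$ and constraining node $p$ at time $T-k-1$. Thus $\dh_p(T-k-2)=k$, and Lemma \ref{lwalk} supplies the walk.

(ii) Let $j\in\cL_m$. By (T1) for its parent, there is a walk of length $m$ from $x_{2m-2}$ to $j$. If $m\ge2N$, this walk visits some node at two positions of equal parity. Deleting the part between them and padding gives a walk of length $m-2$, contrary to (T2).

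(iii) A node has one constraining node at a time, so the union defining $\cL_{m+1}$ is disjoint. By (\ref{acc}),
\[
\sum_{p\in\cL_m}a_p(T-m)=|\cL_m|+\sum_{j\in\cL_{m+1}}a_j(T-m-1).
\]
This recursion terminates by (ii).
\end{proof}

It therefore suffices to bound the number of levels of a single node. Below the critical speed this is immediate.

\begin{lemma}\label{lslow}
If $v<1/2$, then $W(N,v)\le\kappa N$.
\end{lemma}
\begin{proof}
Let $m$ and $m'=m+L$ be levels of $j$, with $L\ge1$. By (T1), $d(x_{2m},j)\le m$. Lemma \ref{ldist}(i), applied at $m'$ with $u=2m$, gives
\[
L\le\Lambda(2m,2m'-1)\le\lceil v(2L-1)\rceil.
\]
By (\ref{kappa}), $L\le\kappa-1$. Thus $j$ has at most $\kappa$ levels.
\end{proof}

At higher speeds the size of the graph is the limiting factor. The next lemma is the key step. It shows that a node with many levels close together must be reached from the source along many largely separate walks.

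\begin{lemma}\label{lwindow}
Let $v\le2/3$, and let $w\ge1$ be an integer with $(2v-1)w\le1$. For all integers $m_*,\rho$ with $8\le\rho\le m_*-5$, a node $j$ has at most $8+210|\cF_j(\rho)|$ levels in $[m_*,m_*+w)$.
\end{lemma}
\begin{proof}
Let $m_1$ and $m_2$ be the least and greatest levels of $j$ in this interval. For $m_1\le k\le k'\le m_2$, the choice of $w$ gives
\begin{equation}\label{burst}
\Lambda(2k,2k')\le k'-k+1.
\end{equation}
Lemma \ref{ldist}(ii) at $m_2$ and (\ref{burst}) then give
\begin{equation}\label{far}
d(x_{2k},j)\ge k-6,\qquad m_1\le k\le m_2.
\end{equation}
Put $e(k)=\Lambda(2m_1,2k)-(k-m_1)$. By (T1) at $m_1$, $d(x_{2k},j)\le k+e(k)$. Together with (\ref{burst}) and (\ref{far}), this yields
\begin{equation}\label{erange}
-6\le e(k)\le1,\qquad m_1\le k\le m_2.
\end{equation}

\vspace{1mm}\noindent
{\bf Labeling the levels:}
Consider a level $m$ of $j$ with $m_1+8\le m\le m_2$. By (\ref{erange}),
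\[
\Lambda(2m-16,2m)=8+e(m)-e(m-8)\ge1.
\]
Choose $k\in[m-8,m-1]$ with $\Lambda(2k,2k+2)\ge1$, and let $p\in\cL_k$ be the ancestor of $j\in\cL_m$. Lemma \ref{llevel}(i) gives a walk $\gamma$ of length $k$ from $x_{2k+2}$ to $p$.

By (\ref{far}), $\gamma$ starts at distance at least $k-5\ge\rho$ from $j$. It ends at distance at most $8\le\rho$ from $j$. Hence, after some number $\ell$ of edges, it is at a node $y\in\cF_j(\rho)$. The triangle inequality gives
\begin{equation}\label{lrange}
-\rho-5\le\ell-k\le-\rho+8.
\end{equation}
Give $m$ the label $(y,\zeta)$, where
\begin{align*}
\zeta&=\ell-\Lambda(2m_1,2k+2)\\
&=(\ell-k)-e(k+1)+m_1-1.
\end{align*}
By (\ref{erange}) and (\ref{lrange}), $\zeta$ takes at most $21$ values. So there are at most $21|\cF_j(\rho)|$ labels, and at most $8$ levels are unlabeled. It remains to show that each label is used at most $10$ times.

\vspace{1mm}\noindent
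{\bf Distant levels have different labels:}
Suppose $m$ and $m'\ge m+10$ share a label, and mark the objects chosen for $m'$ with primes. Then $k'\ge k+3$ and
\begin{equation}\label{same}
\ell'-\ell=\Lambda(2k+2,2k'+2).
\end{equation}
Let $u$ be the largest integer for which steps $u+1,\dots,2k'+2$ contain two rests. Thus $\Lambda(u,2k'+2)=2k'-u$. Any six consecutive steps contain two rests, so $u\ge2k'-4\ge2k+2$. One of the steps $2k'+1$ and $2k'+2$ is a move, so $u<2k'$.

Now follow the trail of the source from $x_u$ to $x_{2k+2}$, then $\gamma$ as far as $y$, and then $\gamma'$ from $y$ to $p'$. By (\ref{same}), this walk has length
\begin{align*}
\Lambda(2k+2,u)+\ell+k'-\ell'&=k'-\Lambda(u,2k'+2)\\
&=u-k'.
\end{align*}
Since $p'$ is timely at $k'$, this contradicts (T2).
\end{proof}

\begin{lemma}\label{lfast}
With an absolute implied constant,
\[
W(N,v)=O\big(N^{3/2}+\max\{2v-1,0\}\,N^2\big).
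\]
\end{lemma}
\begin{proof}
We may assume $a_i(t)>1$, so that all levels lie in $[0,2N)$ by Lemma \ref{llevel}(ii). Then $a_i(t)\le2N^2$, which suffices for $v>2/3$.

Let $v\le2/3$, let $w$ be as in Lemma \ref{lwindow}, and fix a node $j$. For $r\ge1$, apply that lemma with $m_*=12+rw$, and average over the $w$ radii
\[
8+(r-1)w\le\rho\le7+rw.
\]
Different $r$ use different radii, and $\sum_\rho|\cF_j(\rho)|=N$. At most $2N/w$ values of $r$ are needed, and only the levels below $12+w$ are left uncovered. The number of levels of $j$ is therefore at most
\[
12+w+8\cdot\frac{2N}{w}+\frac{210N}{w}.
\]
Take $w=\lfloor\sqrt N\rfloor$ if $(2v-1)\sqrt N\le1$, and $w=\lfloor1/(2v-1)\rfloor$ otherwise. Summing over $j$ completes the proof.
\end{proof}

\section{Worst Case Networks}\label{slower}

One family of graphs gives all our lower bounds. Data circulate around a ring, while the source moves so that its distance from the node currently holding them does not change.

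\subsection{The Graph and the Motion}
Fix integers $b,K,A\ge1$ and $R\ge2$, and put
\[
P=2b+1,\qquad q=2(R+1)P.
\]
The graph $H$ has the following parts. Each node has a \emph{height}.
\begin{itemize}
\item The \emph{ring} is a cycle $p_0,\dots,p_{q-1}$ of nodes of height $0$. Its indices are read modulo $q$.
\item From each $p_i$ starts a \emph{spoke}, a path with one node at each height $0,\dots,K-1$.
\item The \emph{track} is a further path that starts at $p_0$ and visits the heights $1,\dots,K$ in order. It has two consecutive nodes at each height $n\equiv b+1\pmod P$, and one node at every other height.
\item Each track node of height $n\ge1$ is joined to the node of height $n-1$ on the spoke of $p_n$.
\end{itemize}
Thus $H$ has $|H|\le(q+2)K$ nodes, and heights of neighbors differ by at most one.

Let $T=2A+2K$, and let $x_u=p_0$ for all $u\le2A$. Steps $2A+1,\dots,T$ follow the periodic binary word with period $(10)^b1$. Here $0$ is a rest and $1$ is a move to the next node of the track. All steps $u>T$ are rests, so the source is still for $t\le0$.

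Two periods of the word split into the pairs $(10)^b(11)(01)^b$. Hence, for $1\le n\le K$, the node $x_{2A+2n}$ is the last track node of height $n$. The node $x_{2A+2n-1}$ has height $n$ if the $n$th pair begins with $1$, and height $n-1$ otherwise.

\begin{lemma}\label{lspeed}
This source has speed at most $v$ if either $P(2v-1)\ge1$ or $K\le\min\{b,\kappa-1\}$.
\end{lemma}
\begin{proof}
The first $n$ letters of the word contain $\lfloor((b+1)n+b)/P\rfloor$ ones, so it is a mechanical word in the sense of \cite{lothaire}. Any $n$ consecutive steps therefore contain at most $\lceil n(b+1)/P\rceil$ moves. In the first case, $(b+1)/P\le v$.

In the second case only $(10)^K$ is used. Any $L\le K$ moves then occupy at least $2L-1$ steps, and (\ref{kappa}) applies.
\end{proof}

A walk in $H$ traverses \emph{descending}, \emph{flat} and \emph{ascending} edges, according to the change in height. Give these the \emph{costs} $0$, $1$ and $2$. A walk of cost $c$ from height $n$ to the ring has length $n+c$.

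Define also the \emph{rotation} of a walk. Each forward ring edge $p_i\to p_{i+1}$ and each ascending track edge contributes $1$, their reverses contribute $-1$, and all other edges contribute $0$. No edge has rotation greater than its cost.

\begin{lemma}\label{lring}
Let $z$ be a track node of height $n\ge0$, and let $n\le m\le n+R$.

(i) Every walk in $H$ from $z$ to $p_m$ of cost at most $R$ has rotation $m-n$.

(ii) The distance in $H$ from $z$ to $p_m$ is $m$. If $m>n$, every shortest path ends with $p_{m-1}\to p_m$.
\end{lemma}
\begin{proof}
(i) Assign angle $i$ to the spoke of $p_i$, and assign to each track node an angle equal to its height. Modulo $q$, the rotation of every edge is its change in angle. So the rotation of the walk is congruent to $m-n$.

The walk has at most $R$ edges that do not descend. They divide it into at most $R+1$ descending stretches. Each stretch has at most $P$ track edges, because the track has a flat edge every $P$ heights and a descending walk cannot leave a spoke. Thus the rotation lies in
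\[
[-R-(R+1)P,\ R].
\]
This interval contains $m-n$ and has length less than $q$, which proves (i).

(ii) Descending to $p_n$ and following the ring costs $m-n$. By (i), no walk costs less, so the distance is $m$. On a shortest path, cost equals rotation, so every edge that does not descend is a forward ring edge. If $m>n$ there is such an edge, and from then on the path can only move forward along the ring.
\end{proof}

\subsection{Accumulates at the Source}

\begin{lemma}\label{lhub}
Take $A=1$, $R=2$ and $N\ge20bK$. Then $H$ extends to an $N$ node graph on which monotonic filtering gives
\[
a_{s(T)}(T)\ge(1+K/2)(N-20bK),
\]
when the nodes are suitably numbered and ties go to the smallest number. If $K\le b$, the factor $1+K/2$ can be replaced by $1+K$.
\end{lemma}
\begin{proof}
Here $|H|\le(12b+8)K\le20bK$. Add $N-|H|$ \emph{hubs}, each adjacent to exactly the ring nodes. Divide the ring into arcs of $P$ nodes, each beginning at an index congruent to $b+1$ modulo $P$. Number the nodes so that the numbers decrease along each arc. Form the sets $\cL_m$ from $\cL_0=\{p_0\}$ at time $T$.

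\vspace{1mm}\noindent
{\bf The ring passes data:}
Let $1\le k\le K+1$. The node $x_{2k}$ has height $k-1$, and $x_{2k-1}$ has height $k-1$ or $k-2$. A walk from height $n$ to the ring through a hub has length at least $n+2$. So Lemma \ref{lring}(ii) gives
\[
d(x_{2k},p_k)=d(x_{2k-1},p_k)=k
\]
in the extended graph, and all shortest paths from $x_{2k}$ to $p_k$ still arrive through $p_{k-1}$.

By (\ref{twice}), $p_k$ is timely at $k$. By Lemma \ref{lwalk}, its constraining node at time $T-k$ is the end of a walk of length $k-1$ from $x_{2k}$. That node must be $p_{k-1}$. By (\ref{mono}) and induction, $p_k\in\cL_k$.

\vspace{1mm}\noindent
{\bf Hubs are counted repeatedly:}
Call $n\in\{0,\dots,K\}$ \emph{good} if $n=0$ or the $n$th pair of the word begins with $1$. There are at least $1+K/2$ good values, and all $1+K$ values are good if $K\le b$.

Let $n$ be good and let $j$ be a hub. Both $x_{2n+1}$ and $x_{2n+2}$ have height $n$, and so lie at distance $n+1$ from $j$. By (\ref{twice}), $j$ is timely at $n+1$. The candidates for $c_j(T-n-1)$ are therefore the ring nodes with estimate $n$ at time $T-n-2$. One of them is $p_n$, since it constrains $p_{n+1}$ at time $T-n-1$.

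Any candidate is the end of a walk of length $n$ from $x_{2n+2}$. Such a walk only descends, so it crosses no flat edge of the track. It thus ends at some $p_{n'}$ with $n'\le n$, such that no height in $(n',n]$ is congruent to $b+1$ modulo $P$. Hence every other candidate precedes $p_n$ in its arc, and the tie goes to $p_n$. It follows that $j\in\cL_{n+1}$, and Lemma \ref{llevel}(iii) completes the proof.
\end{proof}

The upper and lower bounds now meet.

\begin{theorem}\label{main}
Consider monotonic filtering under Assumption \ref{ass}.

(a) For $0<v<1/2$,
\[
\kappa N-20\kappa^3\le W(N,v)\le\kappa N.
\]

(b) Up to absolute constant factors, for all $N\ge2$ and $0<v\le1$, $W(N,v)$ equals
\[
\begin{cases}
N/(1-2v)&\text{if }\ 2v-1\le-N^{-1/2},\\
N^{3/2}&\text{if }\ |2v-1|\le N^{-1/2},\\
(2v-1)N^2&\text{if }\ 2v-1\ge N^{-1/2}.
\end{cases}
\]
The lower bounds are attained at the source, with ties broken by a suitable fixed numbering of the nodes.
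\end{theorem}
\begin{proof}
For $v<1/2$, $\kappa$ is within a factor of two of $1/(1-2v)$. So Lemmas \ref{lslow} and \ref{lfast} give all the upper bounds. For the lower bounds we use Lemmas \ref{lspeed} and \ref{lhub} with three choices of parameters.

For (a), take $b=K=\kappa-1$. There is nothing to prove if $N\le20\kappa^2$.

For the first two cases of (b), take
\[
b=K=\min\{\kappa-1,\lfloor\sqrt{N/40}\rfloor\}.
\]
Then $20bK\le N/2$, and
\[
W(N,v)\ge\tfrac12N\min\{\kappa,\sqrt{N/40}\}.
\]

For the third case, put $\eta=2v-1$, $b=\lceil1/\eta\rceil\le2/\eta$ and $K=\lfloor\eta N/80\rfloor$. Again $20bK\le N/2$, and $W(N,v)\ge\eta N^2/320$.

If either of the last two choices gives $K=0$, the stated bound follows from $W(N,v)\ge N$.
\end{proof}

\section{Accumulates Under Other Filters}\label{sother}

One might hope to tolerate a faster source by making the filter more cautious. The following class allows any fixed amount of caution.

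\begin{definition}[Horizon]
A \emph{filter} is any rule for choosing sets $C_i(t)$ that obey (\ref{cand}). It has \emph{horizon} $h\ge1$ if equality holds in (\ref{cand}) whenever the estimate of each node within $h$ hops of $i$ is constant over the times $t-h,\dots,t$.
\end{definition}

At other times the filter may do anything, using any information. Monotonic filtering has horizon $2$, since it accepts all candidates when $\dh_i(t)=\dh_i(t-2)$. So does the filter that adds to (\ref{mono}) the requirement
\begin{equation}\label{strong}
\dh_j(t-1)=\dh_j(t-2).
\end{equation}
The next lemma shows that the motion of the source can be hidden from the whole neighborhood of the circulating data.

\begin{lemma}\label{lcalm}
Take $A=5h$ and $R=8h$, and attach any number of leaves to the node $p_0$ of $H$. Let $0\le m\le K$. Then $p_m$ is timely at $m$, and each node $y$ within $h$ hops of $p_m$ has a constant estimate over the times $T-m-h,\dots,T-m$.
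\end{lemma}
\begin{proof}
The leaves do not affect distances within $H$. Let $u$ range over $[2m-2h,2m+2h]$, and let $n$ be the height of $x_u$. Then
\[
\max\{0,m-6h\}\le n\le\max\{0,m-4h\}.
\]
By Lemma \ref{lring}(ii), $d(x_u,p_m)=m$.

We claim that $d(x_u,y)$ does not depend on $u$. This is clear if $m\le4h$, as then $x_u=p_0$ throughout. The claim for an attached leaf follows from the claim for $p_0$. So assume that $y$ lies in $H$ and $4h\le m-n\le6h$.

Take a shortest path from $x_u$ to $y$, and extend it to $p_m$ by at most $h$ edges of $H$. The resulting walk has length at most $m+2h$, and hence cost at most $m-n+2h\le R$. By Lemma \ref{lring}(i), its rotation is $m-n$. If it has $f$ forward ring edges and $g$ ascending track edges, then
\[
f+g\ge m-n,\qquad f+2g\le m-n+2h.
\]
Thus $g\le2h$ and $f\ge2h$. As $f>h$, the shortest path itself meets the ring.

Let $p_i$ be its last ring node, with the index chosen so that $i-n$ is the rotation accumulated up to that node. This rotation is at most the cost, so $i\le m+2h$. The remaining rotation is at most $g+h$, so $i\ge m-3h$. For every $i$ in this range we have $0\le i-n\le R$, and so $d(x_u,p_i)=i$. Therefore
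\[
d(x_u,y)=\min_{m-3h\le i\le m+2h}\{i+d(p_i,y)\},
\]
which proves the claim.

Call the common distance $D$, so that $|D-m|\le h$. For $m\le k\le m+h$, both $k+D$ and $k+D-1$ lie in the range of $u$. By (\ref{twice}), $\dh_y(T-k)=D$. For $y=p_m$ this value is $m$.
\end{proof}

\begin{theorem}\label{filters}
Suppose Assumption \ref{ass} holds.

(a) If $v\le1/2$, monotonic filtering with the added requirement (\ref{strong}) gives $a_i(t)\le N$ for all $i$ and $t$, on every graph and however ties are broken.

(b) Let $v>1/2$, $h\ge1$ and $N\ge2$. There are an $N$ node graph, a source of speed at most $v$ and a time $T$ such that every filter of horizon $h$ gives
\[
a_{s(T)}(T)\ge\left(\frac{(2v-1)N}{200h}\right)^2,
\]
however ties are broken.
\end{theorem}
\begin{proof}
(a) Lemma \ref{llevel} applies, so it suffices to show that no node $j$ has two levels $m<m'$.

If $m>m_0$, then (\ref{strong}) gives $\dh_j(T-m-1)=m$. Hence $m'\ne m+1$, and $d(x_{2m+1},j)\le m$ by Lemma \ref{lwalk}. If $m=m_0$, then $m'\ne m+1$ because no node is its own child, and $d(x_{2m+2},j)\le m$ by Lemma \ref{llevel}(i).

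In both cases $d(x_u,j)\le m$ for some $u$ with $2m+1\le u\le2m'-2$. Lemma \ref{ldist}(i) at $m'$ now gives the contradiction
\[
m'\le m+\Lambda(2m+1,2m'-1)\le m'-1.
\]

(b) Put $\eta=2v-1$, $b=\lceil1/\eta\rceil$, $A=5h$ and $R=8h$. Then $P\le5/\eta$ and $q+2\le100h/\eta$. Take $K=\lfloor N/(2q+4)\rfloor$. If $K=0$, the claimed bound is below $1$ and holds trivially. Otherwise attach $N-|H|\ge N/2$ leaves to $p_0$. The source has speed at most $v$ by Lemma \ref{lspeed}.

For $0\le m\le K$, Lemma \ref{lcalm} forces the filter to accept all candidates at $p_m$ at time $T-m$. For $1\le m\le K$, the node $p_m$ is timely at $m$, and the height of $x_{2m}$ lies in $[m-5h,m-1]$. By Lemmas \ref{lwalk} and \ref{lring}(ii), the constraining node of $p_m$ at time $T-m$ can only be $p_{m-1}$. So each $a_{p_m}(T-m)$ is added in full to $a_{p_{m-1}}(T-m+1)$.

The attached leaves are always constrained by $p_0$. They are therefore children of $p_m$ at time $T-m$ whenever $q$ divides $m$. Hence
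\[
a_{p_0}(T)\ge\left(\left\lfloor\frac Kq\right\rfloor+1\right)\frac N2\ge\frac{(K+1)N}{2q}\ge\frac{N^2}{4q(q+2)},
\]
which is at least the claimed bound.
\end{proof}

\section{Conclusion}\label{sconc}

For synchronous collection on a fixed graph, half a hop per round is the speed limit of monotonic filtering. The worst case count is linear below this speed, of order $N^{3/2}$ at it, and quadratic above it. One extra comparison removes all overestimates up to and including the limit. At any fixed higher speed, Theorem \ref{filters} shows that a filter needs a horizon of $\Omega(\sqrt N)$ to keep the count linear.

These results concern overestimates only, and do not limit how much data a filter discards. The lower bounds use specially built graphs, and those of Theorem \ref{main} also use an unfavorable numbering of the nodes. It remains to find the corresponding bounds for geometric networks and for asynchronous rounds, and the best dependence on $h$ in Theorem \ref{filters}.

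\end{document}
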